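Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON IVANOV'S RAPID DESCENT METHOD: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED THEOREM

**Abstract.** Ivanov's 1962 theorem concerns the minimization of a smooth convex function over a bounded domain, with interior points, defined by smooth convex inequalities. It asserts that his method, with a small enough parameter, comes within $\varepsilon$ of the minimum, whether it stops or runs indefinitely. The second assertion is false as stated, even for a linear program. We prove the first assertion in full, and the second under a rule for choosing among the directions that the method already allows.

Methods of feasible directions can jam: their steps may shrink so fast that the iterates approach a nonoptimal point, as in Wolfe's example <sup>(1)</sup>. The usual remedies bring in constraints that are not yet active, either the nearly active ones (Zoutendijk <sup>(2)</sup>) or all of them (Topkis and Veinott <sup>(3)</sup>); see also <sup>(4)</sup>. For linear constraints, convergence using only active constraints is known for Rosen's method <sup>(5)</sup> and, with a convex quadratic objective, for descent along the gradient projected on the tangent cone <sup>(6)</sup>. Ivanov <sup>(7)</sup> stated, with an outline of a proof, a convergence theorem for a method $Y$ that needs only the active constraints and allows them to be nonlinear.

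That theorem cannot be proved at its stated strength, because it is false; two counterexamples are given below. This note proves it with one added condition, on the choice of direction, and with no added condition on the problem. The proof uses the tangent inequality for convex functions, uniform continuity, and the minimization of two quadratic functions on a polytope. It needs no theorem of the alternative, multiplier rule, closed algorithmic map, or result of <sup>(7)</sup>. I know of no earlier proof of the corrected statement.

Let $Q,H_1,\dots,H_m$ be continuously differentiable convex functions on $\mathbb R^n$. Assume that $D=\{P: H_j(P)\le0,\ j=1,\dots,m\}$ is bounded, that it has an interior point $Z_0$, and that $\operatorname{grad}H_j\ne0$ on its boundary. Then $H_j(Z_0)<0$ for all $j$.\* Put

$$Q^*=\min_D Q,\qquad g=-\operatorname{grad}Q,\qquad n_j=-\operatorname{grad}H_j,\qquad J(P)=\{j:H_j(P)=0\}.$$

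The method $Y$ depends on a parameter $\sigma>0$ and has three parts.

**A. Finding an initial point.** In <sup>(7)</sup> a preliminary descent produces an interior point. We allow any $P_1\in D$.

**B. Finding the next point.** Given a direction $\xi$ at $P_k$, the point $P_{k+1}$ minimizes $Q$ on the part of the ray $P_k+t\xi$, $t\ge0$, that lies in $D$.

**C. Finding a direction.** At an interior point one takes $\xi=g$, provided $g\neq0$. At a boundary point $P$ one takes a solution of

$$(\xi,g)\ge\sigma,\qquad (\xi,n_j)\ge\sigma,\quad j\in J(P).\tag{1}$$

In the general algorithm, $\xi$ lies in the span of $g$ and these $n_j$, and is normalized by

$$(\xi,g)+\sum_{j\in I}(\xi,n_j)=1,\tag{2}$$

where $I\subset J(P)$ indexes a maximal linearly independent set of the $n_j$.\*\* A second algorithm is available when the constraints include $-x_i\le0$ for every $i$. It drops the restriction to the span and replaces (2) by the coordinate conditions

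$$P+\xi\ge0,\qquad \xi_1+\dots+\xi_n\le1.\tag{3}$$

The method stops when no direction is found. Otherwise $\xi$ leads into $D$ and decreases $Q$, so $P_{k+1}\ne P_k$. Ivanov admits any solution, and proposes in particular the one maximizing $(\xi,g)$.

We shall instead keep $(\xi,g)$ small. Put $\kappa=\sqrt\sigma$. Where $g\ne0$, let $\pi=\pi_P$ be the orthogonal projection onto the hyperplane $(\xi,g)=\kappa$, that is, the affine map

$$\pi N=N+\frac{\kappa-(N,g)}{\|g\|^2}\,g .$$

Let $M(P)$ be the convex hull of the vectors $n_j(P)$, $j\in J(P)$. Call a solution of (1), (2) *shallow* if it is a positive multiple of $\pi N$ for some $N\in M(P)$. Such a vector lies in the required span, so it is one of the directions admitted by $Y$.

The idea of leaving the constraints along a level surface of the objective is old; compare the alternate steps of Schmit <sup>(8)</sup>. The set $D_\varepsilon$ used below comes from <sup>(7)</sup>. The shortest vector of a convex set is a classical separation device, and the proof in <sup>(6)</sup> also rests on excluding an infinite tail of steps blocked by the boundary.

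---

\* If $H_j(Z_0)=0$, then $Z_0$ is a local maximum of $H_j$, hence a critical point, hence a global minimum. Then $H_j$ and its gradient vanish throughout $D$, contrary to assumption. An interior point is presupposed by part A of <sup>(7)</sup> and cannot be dispensed with: the constraints $x_1\le0$, $-2x_1\le0$ make (1) unsolvable everywhere in $D$.

\*\* When $g$ lies in the span of the $n_j$, the maximizing variant in <sup>(7)</sup> omits the term $(\xi,g)$ from (2). This affects none of the arguments below.

---

**Theorem.** *Under the above assumptions, for every $\varepsilon>0$ there is $\sigma_0>0$ such that the following hold for all $0<\sigma\le\sigma_0$ and all $P_1\in D$.*

*a) If the method $Y$, with either algorithm C and any choice of directions, stops at $P_s$, then $Q(P_s)-Q^*<\varepsilon$.*

*b) If it does not stop, and takes a shallow solution at every boundary iterate where one exists, then $\lim_{k\to\infty}Q(P_k)-Q^*<\varepsilon$.*

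*Proof.* Let $D_\varepsilon$ be the compact set of points of $D$ where $Q\ge Q^*+\varepsilon$. Moving slightly from a minimizer of $Q$ toward $Z_0$, we find $Z\in D$ and $0<\gamma\le1$ with $Q(Z)\le Q^*+\varepsilon-\gamma$ and $H_j(Z)\le-\gamma$ for all $j$. For $P\in D_\varepsilon$ and $v=Z-P$, the tangent inequality at $P$ gives

$$(v,g)\ge Q(P)-Q(Z)\ge\gamma,\qquad (v,n_j)\ge H_j(P)-H_j(Z)\ge\gamma,\quad j\in J(P).\tag{4}$$

Let $L\ge1$ bound the diameter of $D$ and the norms of $g$ and all $n_j$ on $D$. By (4), $\|g\|\ge\gamma/L$ on $D_\varepsilon$. Define $\sigma_0$ by

$$\sqrt{\sigma_0}=\frac{\gamma^3}{4(n+1)L^4}.$$

Let $P\in D_\varepsilon$ be a boundary point of $D$, and let $N\in M(P)$. The vector $u=\kappa v/(v,g)$ lies in our hyperplane, so it is no closer to $N$ than $\pi N$ is. Hence

$$\varphi(N):=\|N\|^2-\|N-\pi N\|^2\ \ge\ 2(u,N)-\|u\|^2\ \ge\ \frac{2\kappa\gamma}{L^2}-\frac{\kappa^2L^2}{\gamma^2}\ \ge\ \frac{\kappa\gamma}{L^2}.$$

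Since $\varphi(N)=2(\pi N,N)-\|\pi N\|^2$, it follows that

$$(\pi N,N)\ge\delta:=\frac{\kappa\gamma}{2L^2},\qquad \|\pi N\|\le2L\qquad\text{for all }N\in M(P).\tag{5}$$

*1. The method does not stop in $D_\varepsilon$.* At interior points $g\ne0$. At a boundary point let $N$ minimize $\varphi$ on $M(P)$. Since $\operatorname{grad}\varphi(N)=2\pi N$, minimality and (5) give

$$(\pi N,n_j)\ge(\pi N,N)\ge\delta,\qquad j\in J(P).$$

Also $(\pi N,g)=\kappa\ge\delta$. For $\xi=\pi N$ the left side of (2) is therefore positive, and it is at most $2(n+1)L^2\le\delta/\sigma$. Dividing $\pi N$ by it, we obtain a shallow solution of (1), (2). When the second algorithm is available, $\xi=v/(nL)$ solves (1), (3), by (4) and because $P+\xi\in[P,Z]\subset D$. This proves a).

*2. If b) fails, the iterates converge along the boundary.* In that case all $P_k$ lie in $D_\varepsilon$. By step 1 and the rule of choice, the direction at $P_k$ is, up to a positive factor, either $\xi_k=g(P_k)$ or $\xi_k=\pi_{P_k}N_k$ with $N_k\in M(P_k)$. In both cases $\|\xi_k\|\le2L$ and $(\xi_k,g(P_k))\ge\kappa$.

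Since $g$ is uniformly continuous on $D$, there are $c,\rho>0$, independent of $k$, such that $Q$ decreases by at least $c$ per unit length along the $k$-th ray, as long as the ray stays in $D$ and within distance $\rho$ of $P_k$. With $l_k=\|P_{k+1}-P_k\|$, part B therefore gives

$$Q(P_k)-Q(P_{k+1})\ge c\min(l_k,\rho),$$

and a step with $l_k<\rho$ must end on the boundary. The left sides have a finite sum, so $l_k<\rho$ for large $k$ and $\sum l_k<\infty$. Thus $P_k\to P^0\in D_\varepsilon$, and $\emptyset\ne J(P_k)\subset J(P^0)$ for large $k$.

*3. Such convergence is impossible.* Write $\pi=\pi_{P^0}$, and let $N^0$ minimize $\|\pi N\|^2$ on $M(P^0)$. The vector $N^0-\pi N^0$ is normal to the hyperplane, and $\pi N^0$ is the shortest vector of the convex set $\pi M(P^0)$. Therefore

$$(\pi N-\pi N^0,N^0)=(\pi N-\pi N^0,\pi N^0)\ge0,\qquad N\in M(P^0).$$

By (5), $(\pi n_j(P^0),N^0)\ge\delta$ for every $j\in J(P^0)$. By continuity, $(\pi_{P_k}n_j(P_k),N^0)>0$ for these $j$ and all large $k$. For large $k$ the direction $\xi_k$ is a convex combination of these vectors $\pi_{P_k}n_j(P_k)$, so $(\xi_k,N^0)>0$.

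Thus $(P_k,N^0)$ eventually increases strictly to its limit, and $(P_k-P^0,N^0)<0$. But the tangent inequality at $P^0$ gives

$$(P_k-P^0,n_j(P^0))\ge H_j(P^0)-H_j(P_k)\ge0,\qquad j\in J(P^0),$$

whence $(P_k-P^0,N^0)\ge0$. This contradiction proves b). ∎

We now show that b) is false without a condition on the choice of direction. In both examples $\sigma\in(0,\tfrac13]$ is arbitrary, and the direction is the one maximizing $(\xi,g)$, as proposed in <sup>(7)</sup>.

*Example 1.* Let $D$ be the cube $1\le x_i\le10$ in $\mathbb R^3$, described by the functions $1-x_i$, $x_i-10$ and $-x_i$. The last three are included so that both algorithms C apply. Let

$$Q=\tfrac15(4x_1+4x_2-3x_3).$$

Consider a point $P=(1+s,1,z)$ with $0<s\le1$, $z\ge2$ and $z+4s\le6$. Its only active normal is $(0,1,0)$. The maximizing directions under (2) and under (3) are, respectively,

$$\xi=\left(-\tfrac45\tau,\ \sigma,\ \tfrac35\tau\right),\quad\tau=1-\tfrac{\sigma}{5},\qquad\text{and}\qquad \xi=(-1-s,\ \sigma,\ 2+s-\sigma).$$

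As $Q$ is linear, the step continues to the boundary. In both cases it ends at a point $(1,1+s',z')$ with $0<s'\le s/2$ and $z<z'\le z+2s$. Hence $z'+4s'\le6$, and the situation repeats with $x_1$ and $x_2$ interchanged. Starting from $(2,1,2)$, the method never stops and always has $x_3\le6$. Consequently

$$Q(P_k)-Q^*\ge-2+\tfrac{22}{5}=\tfrac{12}{5}\qquad\text{for all }k.$$

This locates the error in the outline in <sup>(7)</sup>, which infers a fixed decrease of $Q$ from uniformly acute angles. A constraint that is inactive at $P_k$ can make the step arbitrarily short.

*Example 2.* The general algorithm can fail even with a single constraint. In the plane let

$$H_1=\tfrac12(\|P\|^2-1),\qquad Q=\tfrac12\|P-A\|^2,\qquad A=(0,\tfrac12).$$

If $P$ is on the unit circle and off the vertical axis, then $n_1=-P$ and $g=A-P$ are independent. The maximizing direction has $(\xi,P)=-\sigma$ and $(\xi,g)=1-\sigma$, so $(\xi,A)=1-2\sigma$. The ray leaves the disk at $t=2\sigma/\|\xi\|^2$, while $Q$ decreases up to $t=(1-\sigma)/\|\xi\|^2$. The next point $P'$ is therefore on the circle, and $(\xi,P')=\sigma$. It is again off the axis, since $|(\xi,\pm2A)|=2-4\sigma>\sigma$. So the iterates never leave the circle, and $Q(P_k)-Q^*\ge\tfrac18$ for all $k$.

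If one is willing to alter the method in the manner of <sup>(2)</sup>, no rule of choice is needed and the proof becomes shorter still. At boundary points, impose (1) for all $j$ with $H_j(P)\ge-\sigma$, drop the restriction to the span, and require either $\|\xi\|\le1$ or (3). Then the conclusions of a) and b) hold for every choice of solutions.

Indeed, on $D_\varepsilon$ these $j$ satisfy $(v,n_j)\ge\gamma-\sigma\ge\gamma/2$, so $v/(nL)$ is a solution, which gives a). If all $P_k$ lie in $D_\varepsilon$, the directions are bounded and $(\xi_k,g(P_k))\ge\sigma$, so the argument of step 2 applies. Fix $j\in J(P^0)$. For large $k$ we have $(\xi_k,n_j(P_k))\ge\sigma$, and hence $(\xi_k,n_j(P^0))>0$. The last paragraph of step 3, with $N^0=n_j(P^0)$, gives the contradiction.

Finally, let $Q$ be continuously differentiable but not necessarily convex. Keep the assumptions on the $H_j$ and the exact minimization in part B. The continuous function

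$$\Gamma(P)=\max_{X\in D}\,(X-P,g(P))$$

vanishes precisely at the points satisfying the first-order necessary condition for a minimum on $D$. Redefine $D_\varepsilon=\{P\in D:\Gamma(P)\ge\varepsilon\}$. For $P\in D_\varepsilon$ take a maximizing $X$ and put $Z=(1-\theta)X+\theta Z_0$. Then

$$(Z-P,g)\ge(1-\theta)\varepsilon-\theta L^2,\qquad H_j(Z)\le\theta H_j(Z_0).$$

For a small fixed $\theta>0$ this yields the bounds $(v,g)\ge\gamma$ and $(v,n_j)\ge\gamma$ of (4), with $\gamma>0$ independent of $P$. The rest of the proof uses neither the convexity of $Q$ nor the independence of $Z$ from $P$. Hence, for sufficiently small $\sigma$, the method with the rule of choice in b) reaches a point with $\Gamma<\varepsilon$ in finitely many steps. The argument gives no bound on their number, even for convex $Q$.
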